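# Necessary efficiency from possible efficiency in interval multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible point of a multiobjective linear program with interval objective coefficients is necessarily efficient if no realization of the coefficients makes it dominated. Testing this is co-NP-complete already at non-degenerate vertices. We ask what happens inside higher-dimensional faces and, more generally, at points whose supporting weights have little freedom. We first show that the necessarily *strictly* efficient points are determined by the *possibly* weakly efficient sets of the subfamilies of objectives. The criterion is that one homology group does not vanish. We then decide ordinary necessary efficiency of any point with linearly independent active constraints in time $L^{O(d+1)}$, where $L$ is the size of the rational input and $d$ is the dimension of the cone of weights supporting the point for the midpoint objectives. For bounded $d$ this is polynomial, however many objectives and intervals there are. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(d)$.

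**Keywords:** *Multiobjective linear programming, interval matrix, necessary efficiency, possible efficiency, Alexander duality.*

## 1 Introduction

The objective coefficients of a decision model are usually estimates, and often only their lower and upper bounds are known. In multiobjective linear programming (MOLP) this leads to two solution concepts. A point is possibly efficient if it is efficient for some realization of the coefficients, and necessarily efficient if it is efficient for all of them. See Oliveira & Antunes [19] for a survey, and Dranichak & Wiecek [5] for the second concept under the name of highly robust efficiency.

Possible efficiency can be tested by linear programming, see Inuiguchi & Sakawa [16]. For necessary efficiency, Bitran [1] gave an implicit enumeration method. Hladík [12, 13] gave a characterization by an absolute value system and proved that the problem is co-NP-complete, even for non-degenerate basic solutions. Further conditions for such solutions are due to Henriques et al. [11].

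The standard tractable test [1, 12] is only sufficient: it looks for one weight vector that serves all realizations. If every variable has an uncertain coefficient, it can succeed only at a vertex whose supporting weights form a full-dimensional cone (Remark 1). It therefore never applies inside an edge or a larger face. This suggests a question which, as far as we know, has not been raised. *How can necessary efficiency be recognized at a point whose weights have little or no freedom, and is this harder or easier than in general?*

At non-degenerate points it is easier. Up to ties, necessary efficiency can be read off from tests of possible efficiency, and the less freedom the weights have, the fewer tests are needed.

The method also applies to weak solvability of interval linear inequalities. This problem is NP-complete [6], and it is known to be polynomial when the number of uncertain columns is fixed, see Hladík & Hartman [14]. We show that it is polynomial when the number of inequalities exceeds the rank of the midpoint matrix by at most a constant, even if all entries are uncertain.

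Several of our ideas have precedents elsewhere. Jansson [17] used connectedness to avoid enumerating all orthants for square interval systems. Joswig & Ziegler [18] tested completeness of a convex hull by a homology computation. Conant & Thistlethwaite [3] associated complexes with Boolean formulae by means of nerves and Alexander duality. Fleischner, Kullmann & Szeider [7] recognized in polynomial time the minimal unsatisfiable formulae with a fixed excess of clauses over variables. Theorem 3 below is a continuous analogue of their result, and its row deletion step corresponds to the autarky reduction of satisfiability theory.

Section 2 collects the definitions and tools. Section 3 characterizes necessary strict efficiency globally, and Section 4 gives a finite local criterion with examples. Section 5 contains the algorithm for ordinary necessary efficiency and the matching lower bound.

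We write $[s]=\{1,\dots,s\}$, $e$ for the all-ones vector, $e_i$ for the $i$-th unit vector, and $A_{i\bullet}$ for row $i$ of $A$. Inequalities and absolute values are entrywise, and $u\gneqq 0$ means $u\ge0$, $u\neq0$.

## 2 Preliminaries

Let $\mathcal M=\{x\in\mathbb R^n\mid Ax\le b\}$, and let $\boldsymbol C=[C^c-C^\Delta,\,C^c+C^\Delta]$ be an $s\times n$ interval matrix. We consider the problems

$$\max_{x\in\mathcal M}\ Cx,\qquad C\in\boldsymbol C. \tag{1}$$

For a fixed $C$, a point $x^*\in\mathcal M$ is

- *weakly efficient* if no $x\in\mathcal M$ satisfies $Cx>Cx^*$;
- *efficient* if no $x\in\mathcal M$ satisfies $C(x-x^*)\gneqq0$;
- *strictly efficient* if no $x\in\mathcal M\setminus\{x^*\}$ satisfies $Cx\ge Cx^*$.

We add *necessarily* or *possibly* when the property holds for all or for some $C\in\boldsymbol C$, respectively. For $\emptyset\ne I\subseteq[s]$, let $\mathcal E_I$ be the set of possibly weakly efficient points when only the objectives in $I$ are kept. Put $\mathcal E_\emptyset:=\emptyset$. By the weighted sum theorem, $x\in\mathcal E_I$ if and only if $x$ maximizes $\lambda^TCx$ over $\mathcal M$ for some $C\in\boldsymbol C$ and some $\lambda\gneqq0$ with support in $I$.

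Let $A_P$ consist of the rows of $A$ active at $x^*$. The tangent cone is $\mathcal T(x^*)=\{y\mid A_Py\le0\}$, and the normal cone $\mathcal N(x^*)$ is its polar. The *weight cone* of $x^*$ is

$$\Lambda(x^*):=\{\lambda\ge0\mid (C^c)^T\lambda\in\mathcal N(x^*)\}.$$

We use three parameters:

$$d:=\dim\Lambda(x^*),\qquad k:=n-\operatorname{rank}A_P,\qquad \delta:=|P|-\operatorname{rank}A_P .$$

Thus $k$ is the dimension of the smallest face containing $x^*$. We call $x^*$ *non-degenerate* if $\delta=0$, whether or not it is a vertex.

**Remark 1.** Suppose that $C^\Delta$ has no zero column. The sufficient condition of [12, Theorem 2] asks for $\lambda>0$ with $C^T\lambda\in\mathcal N(x^*)$ for all $C\in\boldsymbol C$. These vectors fill a full-dimensional box centered at $(C^c)^T\lambda$. Hence the condition forces $k=0$ and $d=s$.

Put

$$f(y):=C^cy+C^\Delta|y|.$$

Then $Cy\le f(y)$ for all $C\in\boldsymbol C$, with equality for $C=C^c+C^\Delta\operatorname{diag}(\operatorname{sgn}y)$. This observation of Gerlach [8] gives the following lemma, whose first part is [12, Theorem 1].

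**Lemma 1.** *The point $x^*$ is necessarily efficient if and only if no $y\in\mathcal T(x^*)$ satisfies $f(y)\gneqq0$. It is necessarily strictly efficient if and only if no nonzero $y\in\mathcal T(x^*)$ satisfies $f(y)\ge0$.*

If $C^\Delta$ has no zero column, the two notions differ only in borderline cases. Indeed, by Lemma 1, a necessarily efficient point is then necessarily strictly efficient for the radius matrix $\theta C^\Delta$, for every $0\le\theta<1$.

A *complex* on a finite set $V$ is a family of subsets of $V$ closed under taking subsets. We write $\widetilde H_j$ for reduced homology over $\mathbb Q$. This group is zero for $j<-1$, and $\widetilde H_{-1}$ is nonzero only for the complex $\{\emptyset\}$. The empty family has zero homology. The dimension of $\widetilde H_j$ is computed from the ranks of two boundary matrices, which involve only the members with at most $j+2$ elements. We need two classical results.

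*Nerve theorem* [10, Corollary 4G.3]. The union of open convex sets $U_1,\dots,U_p\subseteq\mathbb R^r$ is homotopy equivalent to their nerve, the complex consisting of $\emptyset$ and all $S\subseteq[p]$ with $\bigcap_{i\in S}U_i\neq\emptyset$.

*Alexander duality* [2]. If $\mathcal K$ is a complex on $[p]$ and $\mathcal K^*=\{S\subseteq[p]\mid [p]\setminus S\notin\mathcal K\}$, then $\dim\widetilde H_j(\mathcal K)=\dim\widetilde H_{p-j-3}(\mathcal K^*)$ for all $j$.

## 3 Necessary and possible efficiency

Let $\mathcal S=\{\lambda\in\mathbb R^s\mid\lambda\ge0,\ e^T\lambda=1\}$. Call a continuous map $\varphi:\mathcal S\to\mathcal M$ *admissible* if $\varphi(\lambda)\in\mathcal E_{\operatorname{supp}\lambda}$ for every $\lambda$. Such a map resembles a parametrized efficient frontier, except that each of its points may come from a different realization.

**Theorem 1.** *Let $\mathcal M$ be bounded. A point $x^*\in\mathcal M$ is necessarily strictly efficient if and only if it lies in the image of every admissible map.*

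*Proof.* Let $x^*$ be necessarily strictly efficient, and suppose that an admissible $\varphi$ avoids it. Put

$$\psi_i(\lambda):=\max\{0,\,-f_i(\varphi(\lambda)-x^*)\},\qquad i\in[s].$$

By Lemma 1, $\psi(\lambda)\neq0$ for all $\lambda$. By Brouwer's theorem, the map $\psi/(e^T\psi)$ has a fixed point $\lambda\in\mathcal S$. For each $i\in\operatorname{supp}\lambda$ we have $\psi_i(\lambda)>0$, so $C_{i\bullet}\varphi(\lambda)<C_{i\bullet}x^*$ for all $C\in\boldsymbol C$. This contradicts $\varphi(\lambda)\in\mathcal E_{\operatorname{supp}\lambda}$.

Conversely, let $Cx'\ge Cx^*$ for some $C\in\boldsymbol C$ and $x'\in\mathcal M\setminus\{x^*\}$. Choose $\ell$ with $Cx>\ell$ on $\mathcal M$, and consider the Chebyshev-type scalarization

$$\rho(\lambda):=\min_{x\in\mathcal M}\ \max_{i\in[s]}\frac{\lambda_i}{(Cx-\ell)_i}.$$

By compactness, $\rho$ is positive and continuous on $\mathcal S$. The set of minimizers is the nonempty polytope

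$$\mathcal F(\lambda)=\{x\in\mathcal M\mid Cx\ge\ell+\lambda/\rho(\lambda)\}.$$

Improving all objectives in $\operatorname{supp}\lambda$ strictly would decrease the maximum, so $\mathcal F(\lambda)\subseteq\mathcal E_{\operatorname{supp}\lambda}$. Only the right-hand side in the description of $\mathcal F(\lambda)$ depends on $\lambda$. By Hoffman's error bound [15], $\mathcal F$ is therefore continuous in the Hausdorff metric.

Let $\varphi(\lambda)$ be the Euclidean projection of $x'$ onto $\mathcal F(\lambda)$. Then $\varphi$ is admissible. Whenever $x^*\in\mathcal F(\lambda)$, also $x'\in\mathcal F(\lambda)$, and so $\varphi(\lambda)=x'$. Thus $\varphi$ avoids $x^*$. $\square$

**Corollary 1.** *Let $s=2$ and let $\mathcal M$ be bounded. Then $x^*$ is necessarily strictly efficient if and only if every path in $\mathcal E_{\{1,2\}}$ from $\mathcal E_{\{1\}}$ to $\mathcal E_{\{2\}}$ passes through $x^*$.*

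**Remark 2.** Both the subfamilies and the strictness are needed. Let $\mathcal M=[0,1]$. The objective pairs $(1,-1)$ and $([-1,1],[-1,1])$ both give $\mathcal E_{\{1,2\}}=\mathcal M$. All points are necessarily strictly efficient for the first pair, and none for the second. Similarly, the single objectives $[0,1]$ and $[-1,1]$ both give $\mathcal E_{\{1\}}=\mathcal M$, but $x^*=1$ is necessarily efficient only for the first.

## 4 Necessary and possible efficiency: a local criterion

We work with functions of the form

$$g(v)=Gv+R|Qv|,\qquad G\in\mathbb R^{p\times r},\quad R\ge0. \tag{2}$$

Their components are convex and positively homogeneous. Define a complex on $[p]$ by

$$\Gamma(g):=\{S\subseteq[p]\mid\text{the system } g_i(v)<0,\ i\notin S,\text{ has no solution}\}.$$

Membership is tested by one linear program, since $S\in\Gamma(g)$ if and only if the system

$$G_{i\bullet}v+R_{i\bullet}u\le-1\ \ (i\notin S),\qquad -u\le Qv\le u$$

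is unsolvable. By the Farkas lemma, this happens if and only if there are $w,\gamma$ with

$$G^Tw+Q^T\gamma=0,\quad|\gamma|\le R^Tw,\quad w\gneqq0,\quad w_i=0\ \ (i\in S). \tag{3}$$

**Lemma 2.** *Let $p,r\ge1$. The system $g(v)\ge0$ has only the zero solution if and only if $\widetilde H_{p-r-2}(\Gamma(g))\ne0$.*

*Proof.* The sets $U_i=\{v\mid g_i(v)<0\}$ are open convex cones that do not contain the origin. Their union is homotopy equivalent to its intersection $U$ with the unit sphere. The system has only the zero solution if and only if $U$ is the whole sphere.

The sphere has $\widetilde H_{r-1}\neq0$, whereas every proper open subset of it has $\widetilde H_{r-1}=0$. For $r=1$ this is clear. For $r\ge2$ the components of such a subset are non-compact $(r-1)$-manifolds, and [10, Proposition 3.29] applies.

By the nerve theorem, the system thus has only the zero solution if and only if $\widetilde H_{r-1}(\mathcal K)\ne0$, where $\mathcal K$ is the nerve of $U_1,\dots,U_p$. Since $\mathcal K^*=\Gamma(g)$, Alexander duality gives the claim. $\square$

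The duality replaces the degree $r-1$, which grows with the number of variables, by a degree depending only on $p-r$.

To apply the lemma, write

$$\mathcal T(x^*)=\{Yv+Hz\mid v\in\mathbb R^k,\ z\in\mathbb R^q,\ z\ge0\},$$

where the columns of $Y$ form a basis of $\ker A_P$ and the columns $h_1,\dots,h_q$ of $H$ lie outside $\ker A_P$. At a vertex one may take the edge directions for the $h_j$. At a non-degenerate point, $q=|P|$ directions suffice.

Fix $\varepsilon>0$ such that $x^*+2\varepsilon\sum_{j\in J}h_j\in\mathcal M$ for all $J\subseteq[q]$, and put $x^J:=x^*+\varepsilon\sum_{j\in J}h_j$. On the disjoint union of $[s]$ and $[q]$ define

$$\Gamma(x^*):=\{I\sqcup J\mid x^J\in\mathcal E_{[s]\setminus I}\}.$$

This family records which objectives can be dropped, and in which directions the point can be moved, without losing possible weak efficiency.

**Theorem 2.** *Let $\mathcal M\neq\{x^*\}$. Then $\Gamma(x^*)$ is a complex, and $x^*$ is necessarily strictly efficient if and only if*

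$$\widetilde H_{s-k-2}(\Gamma(x^*))\neq0.$$

*Proof.* Consider

$$g(v,z):=\begin{pmatrix}f(Yv+Hz)\\ z\end{pmatrix}.$$

It has the form (2) with $p=s+q$ and $r=k+q\ge1$. The vectors $A_Ph_j$ are nonpositive and nonzero, and the columns of $Y$ are independent. Hence $Yv+Hz\ne0$ whenever $z\ge0$ and $(v,z)\neq0$. By Lemma 1, $x^*$ is necessarily strictly efficient if and only if $g\ge0$ has only the zero solution. In view of Lemma 2, it remains to show that $\Gamma(g)=\Gamma(x^*)$.

In (3) write $w=(\lambda,\mu)$ and $c=(C^c)^T\lambda+\gamma$. The condition $|\gamma|\le(C^\Delta)^T\lambda$ says that $c=C^T\lambda$ for some $C\in\boldsymbol C$. The equations read $Y^Tc=0$ and $H^Tc=-\mu$. In particular, $\lambda=0$ implies $\mu=0$. Thus $I\sqcup J\in\Gamma(g)$ if and only if there are $C\in\boldsymbol C$ and $\lambda\gneqq0$ vanishing on $I$ such that $c=C^T\lambda$ satisfies

$$c\in\mathcal N(x^*),\qquad c^Th_j=0\ \ (j\in J). \tag{4}$$

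If (4) holds, then $x^J$ maximizes $c^Tx$ over $\mathcal M$. Conversely, let $x^J$ be a maximizer. It is the midpoint of $x^*$ and a feasible point, so $x^*$ is a maximizer too. Then the numbers $c^Th_j$, $j\in J$, are nonpositive and sum to zero, which gives (4). Therefore $I\sqcup J\in\Gamma(g)$ if and only if $x^J\in\mathcal E_{[s]\setminus I}$. $\square$

In the two lowest degrees the criterion can be stated without homology.

**Corollary 2.** *Let $\mathcal M\neq\{x^*\}$.*

1. *If $k=s-1$, then $x^*$ is necessarily strictly efficient if and only if $x^*\in\mathcal E_{[s]}$, $x^*\notin\mathcal E_{[s]\setminus\{i\}}$ for all $i\in[s]$, and $x^{\{j\}}\notin\mathcal E_{[s]}$ for all $j\in[q]$.*
2. *If $k=s-2$, then $x^*$ is necessarily strictly efficient if and only if the graph formed by the one- and two-element members of $\Gamma(x^*)$ has at least two components.*

**Example 1.** We take the data of [16], used also in [12]:

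$$\boldsymbol C=\begin{pmatrix}[2,3]&[1.5,2.5]\\ [3,4]&[0.5,0.8]\end{pmatrix},\qquad 3x_1+4x_2\le42,\quad3x_1+x_2\le24,\quad x_2\le9,\quad x\ge0.$$

The ratio of the second coefficient to the first ranges over $[\frac12,\frac54]$ for the first objective and over $[\frac18,\frac4{15}]$ for the second.

The point $x^*=(7,3)^T$ lies inside an edge whose normal has ratio $\frac13$. So it belongs to $\mathcal E_{\{1,2\}}$, but to neither $\mathcal E_{\{1\}}$ nor $\mathcal E_{\{2\}}$. No interior point belongs to $\mathcal E_{\{1,2\}}$, because all coefficients are positive. By Corollary 2(1), $x^*$ is necessarily strictly efficient.

Now add the constraint $8x_1+3x_2\le65$. Then $x^*$ becomes a vertex with $h_1=(1,-3)^T$ and $h_2=(-3,8)^T$, and its normals have ratios in $[\frac13,\frac38]$. The graph of Corollary 2(2) consists of two isolated nodes, corresponding to $h_1$ and $h_2$. Hence $x^*$ is again necessarily strictly efficient. The sufficient condition of [12] misses this, since its system

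$$-1.5\lambda_1+2.5\lambda_2\le0,\qquad14\lambda_1-2.6\lambda_2\le0,\qquad\lambda\ge e$$

is unsolvable.

**Example 2.** Let $s=n\ge2$, let $C^c$ be the identity matrix, let $C^\Delta=\alpha ee^T$, and let $\mathcal M=\{x\mid e^Tx\le1\}$. A boundary point has $k=s-1$ and lies in $\mathcal E_{[s]}$. An objective can be dropped if and only if $|\lambda-te|\le\alpha e$ for some $t\ge0$ and some $\lambda\in\mathcal S$ with a zero entry, that is, if and only if $\alpha\ge\frac1{2(n-1)}$. Interior points enter $\mathcal E_{[s]}$ only for $\alpha\ge\frac1n$. So the boundary points are necessarily strictly efficient exactly for $\alpha<\frac1{2(n-1)}$.

## 5 Complexity

By Remark 2, the complex $\Gamma(x^*)$ alone cannot decide ordinary necessary efficiency. Repeated use of Lemma 2 does decide it, as a consequence of the following general result. In this section all data are rational, and $L$ denotes the input size.

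**Theorem 3.** *Let $R\ge0$, and let $\omega$ be the dimension of the cone $\mathcal W=\{w\ge0\mid G^Tw=0\}$. Solvability of*

$$Gv+R|Qv|\ge\beta \tag{5}$$

*can be decided in time $L^{O(\omega+1)}$.*

*Proof.* Let $g$ be as in (2). For a sign vector $\sigma$ put $G_\sigma=G+R\operatorname{diag}(\sigma)Q$. Then $g(v)\ge G_\sigma v$, with equality for $\sigma=\operatorname{sgn}(Qv)$. The sizes of all $G_\sigma$ are bounded by one polynomial in $L$. We use twice that a solvable rational linear system has a solution of polynomially bounded size [20, Chapter 10].

*Step 1: passing to a strict homogeneous system.* If (5) is unsolvable, then for each $\sigma$ there is $w\ge0$ with $G_\sigma^Tw=0$, $\beta^Tw=1$ and $e^Tw\le K$. Here $K$ is independent of $\sigma$ and computable in polynomial time. Put $\beta'=\beta-e/(2K)$. The same vectors $w$ show that $g(v)\ge\beta'$ is unsolvable. Hence (5) is solvable if and only if

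$$g(v)-t\beta'>0,\qquad t>0$$

is solvable. The left-hand side again has the form (2). Its cone consists of the pairs $(w,w_0)\ge0$ with $w\in\mathcal W$ and $w_0=w^T\beta'$, so it has dimension at most $\omega$. After renaming, our task is to decide whether $g(v)>0$ is solvable.

*Step 2: shrinking.* If $g(v)>0$ is solvable, then $g(v)\ge e$ has a solution with $|v|\le K'e$, for a bound $K'$ computable in polynomial time. Choose $\theta\in[0,1)$ of polynomial size with $(1-\theta)K'R|Q|e<e$, and put

$$g^\theta(v):=Gv+\theta R|Qv|.$$

Then solvability of $g>0$ implies solvability of $g^\theta>0$.

*Step 3: deleting rows.* We repeatedly delete rows and variables, keeping the notation $G,R,Q,p,r$ for the current data. We maintain three properties:

(a) the current system $g>0$ is solvable if and only if the initial one is;

(b) if it is solvable, then so is the current system $g^\theta>0$;

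(c) the current cone $\mathcal W$ has dimension at most $\omega$.

If no rows remain, we answer "solvable". Otherwise, append to $G$ those rows of $Q$ that correspond to nonzero columns of $R$. Both $g$ and $g^\theta$ depend on $v$ only through its product with this matrix. Keep a maximal linearly independent set of its columns and delete the other variables. This preserves (a)–(c) and ensures that

$$Gv=0,\quad R|Qv|=0\quad\Longrightarrow\quad v=0. \tag{6}$$

If no variables remain, we answer "unsolvable". Otherwise we search, by Step 4, for $v\ne0$ with $g^\theta(v)\ge0$. If there is none, the answer is "unsolvable" by (b).

Suppose that such a $v$ is found. Since $g(v)=g^\theta(v)+(1-\theta)R|Qv|$, each row $i$ is of one of two kinds:

$$g_i(v)>0,\qquad\text{or}\qquad G_{i\bullet}v=0\ \text{ and }\ R_{i\bullet}|Qv|=0.$$

By (6), some row is of the first kind. Take any $v'$ and let $\tau\to\infty$. Rows of the second kind satisfy $g_i(v'+\tau v)=g_i(v')$. Rows of the first kind satisfy

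$$g_i(v'+\tau v)\ge\tau g_i(v)-g_i(-v')\to\infty .$$

So deleting all rows of the first kind preserves (a). It also preserves (b), and it replaces $\mathcal W$ by one of its faces, which preserves (c). We delete these rows and repeat. Each round removes at least one row.

*Step 4: the search.* First test by linear programming whether $Gv\ge0$ has a nonzero solution. Any such solution satisfies $g^\theta(v)\ge0$.

If there is none, then $\operatorname{rank}G=r$, and Stiemke's theorem of the alternative gives $w>0$ with $G^Tw=0$. Consequently

$$p-r=\dim\mathcal W\le\omega .$$

Now Lemma 2 decides whether $g^\theta\ge0$ has a nonzero solution. It requires only the members of $\Gamma(g^\theta)$ with at most $p-r$ elements. The cost is at most $(p+1)^\omega$ linear programs and two rank computations on matrices with at most $(p+1)^\omega$ rows and columns.

If a nonzero solution exists, we find one as follows. Replace $|Q_{1\bullet}v|$ in all rows by $Q_{1\bullet}v$, or in all rows by $-Q_{1\bullet}v$. The solution set of $g^\theta\ge0$ is the union of the solution sets of these two systems. Both have the form (2) with the same $p$ and $r$, so Lemma 2 selects, at the same cost, one that has a nonzero solution. Treat the remaining rows of $Q$ in the same way. We end with a linear system, and linear programming yields a nonzero solution.

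Lemma 2 is invoked polynomially many times, always on data of polynomial size. This gives the stated running time. $\square$

By [8], some realization of an interval system $\boldsymbol Ax\le\boldsymbol b$ is solvable if and only if $A^cx-A^\Delta|x|\le\overline b$ is solvable. Theorem 3 therefore gives the following.

**Corollary 3.** *Weak solvability of a system $\boldsymbol Ax\le\boldsymbol b$ of $m$ interval inequalities is decidable in polynomial time on every class of instances with $m-\operatorname{rank}A^c$ bounded.*

We come to the main result.

**Theorem 4.** *Necessary efficiency of a feasible point $x^*$ of (1) can be decided in time $L^{O(d+\delta+1)}$. If the input includes a matrix $D$ with $\mathcal N(x^*)=\{c\mid Dc\le0\}$, it can be decided in time $L^{O(d+1)}$, regardless of degeneracy.*

*Proof.* By Lemma 1 and homogeneity, $x^*$ fails to be necessarily efficient if and only if one of the $s$ systems

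$$f(y)\ge e_i,\quad -A_Py\ge0\qquad(i\in[s])$$

is solvable. Each has the form (5), with

$$\mathcal W=\{(\lambda,u)\ge0\mid(C^c)^T\lambda=A_P^Tu\}.$$

The projection $(\lambda,u)\mapsto\lambda$ maps the span of $\mathcal W$ into the span of $\Lambda(x^*)$. Its kernel there lies in $\{0\}\times\ker A_P^T$, which has dimension $\delta$. Thus $\dim\mathcal W\le d+\delta$, and Theorem 3 applies.

If $D$ is given, then $\mathcal T(x^*)=\{D^Tz\mid z\ge0\}$ by polarity, and we use the systems

$$f(D^Tz)\ge e_i,\quad z\ge0\qquad(i\in[s]).$$

Now $\mathcal W=\{(\lambda,\mu)\ge0\mid D(C^c)^T\lambda+\mu=0\}$, which is linearly isomorphic to $\Lambda(x^*)$. $\square$

In particular, a non-degenerate point whose midpoint weights are unique up to scaling can be tested in polynomial time, for any number of objectives. Since $d\le s$, the theorem also covers non-degenerate vertices of problems with two objectives, a case asked about in [12]. Some assumption on degeneracy or on $D$ is unavoidable unless P = NP, because the problem is co-NP-complete for $s=1$ [12, Theorem 4].

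**Corollary 4.** *Suppose that $C^\Delta$ has no zero column. Necessary efficiency of a non-degenerate point in the relative interior of a $k$-dimensional face, $k\le s$, can be decided in time $L^{O(s-k+1)}$.*

*Proof.* If $C^cYv=0$ for some $v\neq0$, then $f(Yv)=C^\Delta|Yv|\gneqq0$, and the point is not necessarily efficient. Otherwise $\operatorname{rank}C^cY=k$. Every $\lambda\in\Lambda(x^*)$ satisfies $\lambda^TC^cY=0$, so $d\le s-k$. $\square$

It remains to show that the exponent has the right order. In the Multicolored Clique problem, the vertices of a graph are partitioned into classes $V_1,\dots,V_\kappa$, and one asks for a clique with one vertex in each class. This problem is W[1]-hard with parameter $\kappa$. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $F(\kappa)L^{o(\kappa)}$ for any computable $F$ [4, Chapters 13 and 14].

**Theorem 5.** *Fix $k\ge0$. Testing necessary efficiency of a non-degenerate point in the relative interior of a $k$-dimensional face is co-W[1]-hard with parameter $d$, even if only one objective is uncertain. Under ETH, it cannot be done in time $F(d)L^{o(d)}$ for any computable $F$.*

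*Proof.* Let $k=0$ first. Given a graph as above, take variables $t$, $z_u$ for each vertex $u$, and $y_{uv}$ for each edge $uv$. Write $a_{uv}:=z_u+z_v-t$, and define $\mathcal M$ by

$$t\ge0,\qquad z_u\ge0,\qquad y_{uv}\ge a_{uv}.$$

The constraint matrix is triangular and nonsingular, so $x^*=0$ is a non-degenerate vertex and $\mathcal T(x^*)=\mathcal M$. Take the $\kappa$ exact objectives

$$t-\sum_{u\in V_i}z_u,\qquad i\in[\kappa],$$

and one interval objective, indexed by $0$,

$$\sum_{uv}\bigl(a_{uv}+[-1,0]\,y_{uv}\bigr)-\Bigl(\tbinom\kappa2-\tfrac12\Bigr)t .$$

On $\mathcal M$, its largest value $f_0$ satisfies

$$f_0\le\sum_{uv}\max\{a_{uv},0\}-\Bigl(\tbinom\kappa2-\tfrac12\Bigr)t, \tag{7}$$

with equality for $y=a$.

If a multicolored clique exists, let $z$ be its indicator vector, $t=1$ and $y=a$. The exact objectives vanish and $f_0=\frac12$. So $x^*$ is not necessarily efficient.

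Conversely, let a point of $\mathcal M$ satisfy $f\gneqq0$. If $t=0$, the exact objectives force $z=0$, and then $f\le0$ by (7), a contradiction. So we may assume $t=1$. Then $z$ lies in the product of simplices given by $z\ge0$ and $\sum_{u\in V_i}z_u\le1$, $i\in[\kappa]$. The sum in (7) is convex in $z$, so it attains its maximum at a vertex of this product. Such a vertex selects at most one element of each class, and the sum counts the edges among the selected elements. Since $f_0\ge0$, there are $\binom\kappa2$ such edges, so the selected elements form a multicolored clique.

For $k>0$, add free variables $\xi_1,\dots,\xi_k$ and the exact objectives $\xi_1,\dots,\xi_k,-e^T\xi$. The origin now lies in the relative interior of a $k$-dimensional face. Since $f\ge0$ forces $\xi=0$, the answer is unchanged. In all cases $d\le s\le\kappa+k+2$, and both claims follow. $\square$

We do not know whether the complex $\Gamma(x^*)$ can be searched by pivoting, in the spirit of the simplex method for ordinary MOLP [9], instead of being built by separate linear programs. It would also be interesting to extend Theorem 4 to interval constraint matrices.

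## 6 Conclusion

The possibly weakly efficient sets of the subfamilies of objectives determine which points are necessarily strictly efficient. The underlying covering argument gives an exact test of ordinary necessary efficiency. At non-degenerate points its exponent is linear in the dimension of the weight cone, and under ETH this dependence cannot be improved. Non-degenerate points with essentially unique weights, which the classical sufficient condition generally cannot certify, are thus decidable in polynomial time.

## References

[1] G. R. Bitran. Linear multiple objective problems with interval coefficients. *Manage. Sci.*, 26:694–706, 1980.

[2] A. Björner and M. Tancer. Combinatorial Alexander duality – a short and elementary proof. *Discrete Comput. Geom.*, 42(4):586–593, 2009.

[3] J. Conant and O. Thistlethwaite. Boolean formulae, hypergraphs and combinatorial topology. *Topology Appl.*, 157(16):2449–2461, 2010.

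[4] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized algorithms.* Springer, Cham, 2015.

[5] G. M. Dranichak and M. M. Wiecek. On highly robust efficient solutions to uncertain multiobjective linear programs. *Eur. J. Oper. Res.*, 273(1):20–30, 2019.

[6] M. Fiedler, J. Nedoma, J. Ramík, J. Rohn, and K. Zimmermann. *Linear optimization problems with inexact data.* Springer, New York, 2006.

[7] H. Fleischner, O. Kullmann, and S. Szeider. Polynomial-time recognition of minimal unsatisfiable formulas with fixed clause-variable difference. *Theor. Comput. Sci.*, 289(1):503–516, 2002.

[8] W. Gerlach. Zur Lösung linearer Ungleichungssysteme bei Störung der rechten Seite und der Koeffizientenmatrix. *Math. Operationsforsch. Stat., Ser. Optimization*, 12:41–43, 1981.

[9] M. Ehrgott. *Multicriteria optimization.* 2nd ed. Springer, Berlin, 2005.

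[10] A. Hatcher. *Algebraic topology.* Cambridge University Press, Cambridge, 2002.

[11] C. O. Henriques, M. Inuiguchi, M. Luque, and J. R. Figueira. New conditions for testing necessarily/possibly efficiency of non-degenerate basic solutions based on the tolerance approach. *Eur. J. Oper. Res.*, 283(1):341–355, 2020.

[12] M. Hladík. On necessary efficient solutions in interval multiobjective linear programming. KAM-DIMATIA Series 2009-950, Charles University, Prague, 2009.

[13] M. Hladík. Complexity of necessary efficiency in interval linear programming and multiobjective linear programming. *Optim. Lett.*, 6(5):893–899, 2012.

[14] M. Hladík and D. Hartman. Absolute value linear programming. arXiv:2307.03510, 2023.

[15] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.*, 49(4):263–265, 1952.

[16] M. Inuiguchi and M. Sakawa. Possible and necessary efficiency in possibilistic multiobjective linear programming problems and possible efficiency test. *Fuzzy Sets Syst.*, 78(2):231–241, 1996.

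[17] C. Jansson. Calculation of exact bounds for the solution set of linear interval systems. *Linear Algebra Appl.*, 251:321–340, 1997.

[18] M. Joswig and G. M. Ziegler. Convex hulls, oracles, and homology. *J. Symb. Comput.*, 38(4):1247–1259, 2004.

[19] C. Oliveira and C. H. Antunes. Multiple objective linear programming models with interval coefficients – an illustrated overview. *Eur. J. Oper. Res.*, 181(3):1434–1463, 2007.

[20] A. Schrijver. *Theory of linear and integer programming.* Wiley, Chichester, 1998.
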